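# Dynamic Programming for Bayesian Learning in Finite-State Mean-Field Controls: The Fluctuation as a State Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field control (MFC) with learning is meant to describe a large cooperative population whose model is unknown. Yet its dynamic programming principle (DPP) and its justification as an $N$-agent limit concern one model at a time. This paper takes the limit of the learning problem itself, for a Bayesian planner who observes all agents. States, actions and outcomes are finite. Outcome probabilities are smooth in the mean field and bounded below on a fixed support.

We first show by example that the optimal value need not converge to that of the mean-field learning problem: fluctuations of size $N^{-1/2}$ carry information of order one. We then identify the limit in two regimes. For a countable prior and arbitrary relaxed controls, it obeys a DPP whose state contains the Gaussian fluctuation, along with the population distribution and the posterior. For a finite menu of controls and a prior under which the mean-field flow has a rectifiable law, the planner sees the fluctuation modulo the tangent space of that law. This covers analytic models with a prior density. In the second regime we determine exactly when the mean-field learning problem is the correct limit for all payoffs. Without rectifiability the limit may not exist. With both a continuous prior and a continuum of controls the formula can fail, and in general we obtain only bounds.

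## 1 Introduction

**DPP with an unknown model.** When the model of a Markov decision problem is unknown, an action both earns a reward and produces information. The DPP accounts for both effects once the posterior distribution of the model is added to the state (Rieder 1975, Bertsekas and Shreve 1978). The resulting value is the best that any learning algorithm can achieve on average over the prior.

**MFCs.** Mean-field control replaces $N$ cooperating agents by their distribution $\mu$. For a given model, the $N$-agent value converges to the MFC value (Gast and Gaujal 2011, Motte and Pham 2023), and the DPP holds with $\mu$ as the state (Pham and Wei 2016). Gu, Guo, Wei and Xu (2023) showed that the Q function must be lifted in the same way. Their integrated Q (IQ) function $Q(\mu,h)$ depends on the distribution and on a local policy $h$. See also Carmona et al. (2023).

**MFCs with learning and the mean-field limit.** Gu et al. (2023) start from $N$ agents with unknown transitions and rewards and pass to the limit by the law of large numbers. They then ask in what form the DPP survives when MFC is combined with learning. Their Bellman equation characterizes the function to be learned, but it puts no price on information. Two questions remain. Is learning in the mean-field system the limit of learning in the $N$-agent system? If not, what is the limit, and which DPP does it satisfy?

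**Fluctuations in MFCs with learning.** The answer to the first question is no (Example 3.1). The empirical distribution deviates from its limit by about $N^{-1/2}$. Through the interaction, this moves each agent's outcome probabilities by about $N^{-1/2}$, which is exactly the resolution of $N$ observations. A finite population therefore runs an experiment on its own interaction, and the precision of this experiment does not deteriorate as $N$ grows.

We study the second question for finite models that are smooth and nondegenerate in the sense of Assumption (A) below.

- We define a *fluctuation IQ function* $Q(\mu,\xi,p,h)$, where $\xi$ is the Gaussian fluctuation and $p$ the posterior, and prove its DPP (Theorem 3.1).
- For every prior and every closed set of relaxed controls, all limit points of the $N$-agent value lie between the mean-field learning value and the value given by this DPP (Theorem 3.2).
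- For countable priors, the limit is the upper bound. For finite menus of controls and rectifiable priors, the limit obeys a DPP in which the fluctuation is observed modulo a tangent space (Theorem 3.3, the main result).
- In the latter regime, a condition on the covariance of the fluctuation is necessary and sufficient for the mean-field learning problem to be the limit for all payoffs (Theorem 3.4).

The restrictions cannot simply be dropped. For a fractal prior the values may oscillate. For a continuous prior and a continuum of controls, controls of size $N^{-1/2}$ can beat every fixed finite menu (Proposition 4.1). We do not identify the limit in that last case, unless the derivative of the interaction is known. We prove no rates of convergence.

**Relation to existing works.** Learning algorithms for MFCs are analyzed in Gu et al. (2021), Pásztor et al. (2023), Bayraktar and Kara (2024), and the monograph of Carmona and Laurière (2026). These works bound the error or regret of particular algorithms. Our object is the optimal value of the $N$-agent learning problem. Bayraktar and Kara (2026) prove convergence of values for teams with a common hidden state. Their observations are decentralized, so nobody pools $N$ samples. We know of no earlier identification of the limit for a planner who does.

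Several ingredients are known. In econometrics, fluctuations are used to identify interactions (Graham 2008, Gabaix and Koijen 2024). Della Maestra and Hoffmann (2023) study the complementary statistical regime, in which the mean-field flow already identifies the parameter. The discontinuity of information under weak convergence goes back at least to Jordan (1977). Wu and Verdú (2011) found that discrete, continuous and Cantor priors behave differently in estimation under small Gaussian noise. The tools used in the proofs are credited where they appear.

**Outline of the paper.** Section 2 sets up the $N$-agent problem and two candidate limits. Section 3 contains the example, the DPP and the limit theorems. Section 4 returns to the example and shows that the hypotheses are needed. Section 5 treats a supply model in which the mean-field limit fails for priors with a density.

**Notations.**

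- For a finite set $E$, $\mathcal P(E)$ is the probability simplex and $|\cdot|$ the $\ell^1$ norm. For $q\in\mathcal P(E)$, $\Sigma(q)=\operatorname{diag}(q)-qq^\top$.
- For a vector $q(e)$ and an array $k(e'|e)$, $q\otimes k$ is the vector $q(e)k(e'|e)$.
- $\|p\|$ is the total variation norm of a measure. $\Psi$ is the standard normal distribution function.
- $C$ denotes constants that do not depend on $N$, the policy or the unknown parameter.

## 2 The Mathematical Framework of MFCs with an Unknown Model

### 2.1 Review: MFCs with a Known Model

The state space $\mathcal S$ and the action space $\mathcal A$ are finite. An agent at $x=(s,a)$ receives an outcome $y=(r,s')$, consisting of a reward and a next state, from a finite set. Its probability is $W_\theta(y|x,\rho)$, where $\theta$ labels the model and $\rho\in\mathcal P(\mathcal S\times\mathcal A)$ is the state-action distribution of the population. Dependence on the two marginals of $\rho$, as in Gu et al. (2023), is a special case.

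A control is a local policy $h\in\mathcal H=\mathcal P(\mathcal A)^{\mathcal S}$. Controls are taken from a nonempty closed *menu* $\mathcal U\subseteq\mathcal H$. The main cases are $\mathcal U=\mathcal H$ and a finite set, such as the grid of a tabular algorithm. Let $M$ denote the $s'$-marginal. From a known $\mu_0$, the mean-field flow is

$$\rho_t=\mu_t\otimes h_t,\qquad z_t=\rho_t\otimes W_\theta(\rho_t),\qquad \mu_{t+1}=Mz_t. \tag{2.1}$$

Let $\hat r_\theta(\rho)$ be the average reward and $\gamma\in(0,1)$ the discount factor. The IQ function of model $\theta$ solves

$$Q_\theta(\mu_t,h_t)=\hat r_\theta(\rho_t)+\gamma\sup_{h'\in\mathcal U}Q_\theta(\mu_{t+1},h'). \tag{2.2}$$

### 2.2 The Learning Problem and Its Candidate Limits

Now let $\theta$ be drawn from a prior $p$ on a standard Borel space $\Theta$. All coefficients are measurable in $\theta$. The following holds throughout.

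**Assumption (A).** There are constants $c>0$, $L<\infty$ and sets of outcomes $Y(x)$ such that, for all $\theta$:

- **(A1)** For all $\rho$, $W_\theta(y|x,\rho)\ge c$ if $y\in Y(x)$, and $W_\theta(y|x,\rho)=0$ otherwise.
- **(A2)** The map $\rho\mapsto W_\theta(\rho)$ has a derivative $D_\theta(\rho)$ that is bounded by $L$ and $L$-Lipschitz.
- **(A3)** The function $\hat r_\theta$ takes values in $[0,1]$ and is $L$-Lipschitz.

In our examples $\hat r_\theta$ is the mean of the observed reward $r$. The proofs do not need this.

**The $N$-agent problem.** The initial states are independent with law $\mu_0$. At time $t$ the planner announces $h_t\in\mathcal U$, as a possibly randomized function of the past. Each agent independently draws an action from $h_t$, and then an outcome from $W_\theta(\cdot|x,\rho^N_t)$. Here $\mu^N_t$, $\rho^N_t$ and $Z^N_t$ denote the empirical distributions of $s$, $(s,a)$ and $(s,a,y)$. The value is

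$$V_N=\sup\ \mathbb E\sum_{t\ge0}\gamma^t\,\hat r_\theta(\rho_t^N).$$

Given the empirical distributions, the labelled trajectories have a law free of $\theta$ and do not affect future empirical distributions. The planner could generate them itself. We may therefore take its data at time $t$ to be $O^N_t=(\mu_0^N,Z^N_0,\dots,Z^N_{t-1})$.

**The mean-field problem.** Here the planner observes $o_t=(\mu_0,z_0,\dots,z_{t-1})$ exactly and earns $\hat r_\theta(\rho_t)$. Its value is $v^{\rm mf}$.

**The fluctuation problem.** Linearizing the $N$-agent system around (2.1) gives $\xi_0\sim\mathcal N(0,\Sigma(\mu_0))$ and

$$\begin{aligned}\eta_t&=\xi_t\otimes h_t+B_t,\\ \zeta_t&=\eta_t\otimes W_\theta(\rho_t)+\rho_t\otimes\big(D_\theta(\rho_t)\eta_t\big)+G_t,\\ \xi_{t+1}&=M\zeta_t .\end{aligned} \tag{2.3}$$

The blocks $B_t(s,\cdot)$ and $G_t(x,\cdot)$ are centered Gaussian, with covariances $\mu_t(s)\Sigma(h_t(s))$ and $\rho_t(x)\Sigma(W_\theta(\cdot|x,\rho_t))$. We construct them by applying the square roots of these matrices to independent standard Gaussian vectors. In the fluctuation problem the planner earns the same rewards as in the mean-field problem, but it also observes $\omega_t=(\xi_0,\zeta_0,\dots,\zeta_{t-1})$.

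Truncating any of these problems after $n$ steps changes its value by at most $\gamma^n/(1-\gamma)$. A policy $\pi$ that uses finitely many controls has $n$-step value

$$\sum_{t<n}\gamma^t\sum_{h_0,\dots,h_t}\mathbb E\Big[\,\text{reward}_t\prod_{u\le t}\pi_u(h_u\mid \text{data}_u,h_0,\dots,h_{u-1})\Big], \tag{2.4}$$

where each expectation refers to the system run with the fixed controls $h_0,\dots,h_t$.

**Lemma 2.1 (Size of the fluctuation).** *For any $N$-agent policy, run (2.1) with the realized controls. Then $\mathbb E|Z^N_t-z_t|\le C_tN^{-1/2}$.*

*Proof of Lemma 2.1.* The vectors $\mu^N_0-\mu_0$, $\rho^N_t-\mu_t^N\otimes h_t$ and $Z_t^N-\rho^N_t\otimes W_\theta(\rho_t^N)$ are averages of $N$ bounded, conditionally independent, centered terms. Each has expected norm at most $CN^{-1/2}$. The map $\rho\mapsto\rho\otimes W_\theta(\rho)$ is Lipschitz by (A2). The claim follows by induction on $t$. □

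Fix finite sets $\mathcal U_1\subseteq\mathcal U_2\subseteq\cdots$ in $\mathcal U$ whose union is dense in $\mathcal U$. Call a policy *regular* if it uses only the controls of one $\mathcal U_k$, with probabilities that are continuous functions of the past data and controls, viewed as points of a Euclidean space.

**Lemma 2.2 (Regular policies suffice).** *In the mean-field and fluctuation problems, the $n$-step value from any initial condition is the supremum over regular policies. The same holds when $h_0\in\mathcal U_1$ is prescribed.*

*Proof of Lemma 2.2.* We modify a given policy backward in time. Suppose its rules after time $t$ are regular. For fixed $\theta$ and fixed standard Gaussian vectors, (2.1) and (2.3) are continuous in the controls. So the expected reward from time $t$ on, given $\theta$, the history and $h_t$, is bounded and continuous in $h_t$.

Round $h_t$ to a nearest point of $\mathcal U_k$. By dominated convergence, the change in value vanishes as $k\to\infty$. The rule at time $t$ is now a Borel map from a Euclidean space to a simplex. Approximate it by a continuous map into the simplex, in $L^1$ of the law of the history. This again changes the value arbitrarily little. Continue with time $t-1$. □

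## 3 DPP for the Limit of the Learning Problem

### 3.1 Failure of the Mean-Field Limit: An Example

**Example 3.1.** At time $0$ each agent holds a uniformly random opinion $b\in\{\pm1\}$. Let $m_t$ be the mean opinion at time $t$. At time $1$ the agent holds opinion $b'$ with probability $(1+b'\beta m_0)/2$. The parameter $\beta$ is uniform on $\{\pm\frac12\}$, so agents tend either to imitate or to contradict a random peer.

At time $1$ each agent makes a final choice $a\in\{\pm1\}$ and receives reward $1$ with probability $(1+a\beta)/2$. It then enters an absorbing state. All other rewards are $0$. Time is recorded in the state, and $\mathcal U=\mathcal H$. Assumption (A) holds.

In the mean-field system $m_0=m_1=0$ under both models. Nothing is learned before the choice, and $v^{\rm mf}=\gamma/2$.

With $N$ agents, $\sqrt N(m_0,m_1)$ converges in law to $(\xi,\beta\xi+G)$, where $\xi$ and $G$ are independent standard normal variables. Let everyone choose $a=\operatorname{sign}(m_0m_1)$. In the limit,

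$$\mathbb E[a\beta\mid\xi]=g(\xi):=\Psi(|\xi|/2)-\tfrac12,\qquad \mathbb E\,g(\xi)=\tfrac1\pi\arctan\tfrac12>0.147 . \tag{3.1}$$

Hence $\liminf V_N\ge\frac\gamma2\big(1+\mathbb Eg(\xi)\big)>v^{\rm mf}$.

The gain $g(\xi)$ depends on a quantity that neither the limiting distribution nor the posterior records. This indicates the missing state variable.

### 3.2 Fluctuation IQ Function

Consider triples $(\mu,\xi,p)$ with $\mu\in\mathcal P(\mathcal S)$, $p$ a probability measure on $\Theta$, and $\xi\in\mathbb R^{\mathcal S}$ a vector of sum zero that vanishes off the support of $\mu$. The recursion (2.3) preserves these constraints.

**Definition 3.1 (Fluctuation IQ function).** Let $v(\mu,\xi,p)$ be the value of the fluctuation problem with $\mu_0=\mu$, $\xi_0=\xi$ and $\theta\sim p$. Let $Q(\mu,\xi,p,h)$ be its value when the first control is $h$. Set $v^{\rm fl}=\mathbb E\,v(\mu_0,\xi_0,p)$.

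The posterior is updated in two stages. First, $z$ reveals $w=W_\theta(\rho)$ on the support of $\rho=\mu\otimes h$. Let $\lambda$ be the law of $z$ under $p$, and $p_z$ the conditional law of $\theta$ given $z$.

Second, $\zeta$ reveals its marginal $\eta$, and hence the residual $f=\zeta-\eta\otimes w$. Put $d_\theta=D_\theta(\rho)\eta$. The residual is the Gaussian vector $G$ shifted by $\rho\otimes d_\theta$. Since $\sum_yd_\theta(y|x)=0$, its density with respect to the law of $G$ is

$$\Lambda_\theta(\eta,f)=\exp\Big(\sum_{x,y}\frac{d_\theta(y|x)f(x,y)}{w(y|x)}-\frac12\sum_{x,y}\frac{\rho(x)\,d_\theta(y|x)^2}{w(y|x)}\Big), \tag{3.2}$$

with sums over the support of $z$. The next state is therefore

$$\mu'=Mz,\qquad \xi'=M\zeta,\qquad p'(d\theta)\propto\Lambda_\theta(\eta,f)\,p_z(d\theta). \tag{3.3}$$

### 3.3 DPP for the Fluctuation IQ Function

**Theorem 3.1 (DPP).** *Under Assumption (A), for every closed menu, $v=\sup_{h\in\mathcal U}Q(\cdot,h)$ is Borel and*

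$$Q(\mu,\xi,p,h)=\int\hat r_\theta(\mu\otimes h)\,p(d\theta)+\gamma\,\mathbb E\sup_{h'\in\mathcal U}Q(\mu',\xi',p',h'). \tag{3.4}$$

*The function $Q$ is the only bounded solution whose supremum over $h$ is Borel. The $n$-step values $v^n$ satisfy the corresponding recursion. The same statements hold for the mean-field problem, with $\xi$ omitted and $p'=p_z$.*

We use the classical result for Bayesian decision models with Borel spaces, finitely many actions and bounded rewards. Their finite-horizon and discounted values are Borel functions of the observed state and the posterior, and satisfy the Bellman recursion (Rieder 1975; Bertsekas and Shreve 1978, Chapter 10).

*Proof of Theorem 3.1.* Fix $h\in\mathcal U$ and choose the sets $\mathcal U_k$ with $h\in\mathcal U_1$. Let $v_k$ and $Q_k$ correspond to the menu $\mathcal U_k$. The classical result shows that $v_k=\max_{\mathcal U_k}Q_k$ is Borel and that

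$$Q_k(\cdot,h)=\int\hat r_\theta\,dp+\gamma\,\mathbb E\,v_k(\mu',\xi',p').$$

By Lemma 2.2, $v_k\uparrow v$ and $Q_k(\cdot,h)\uparrow Q(\cdot,h)$. Since $v_k\le\sup_{\mathcal U}Q\le v$, we get $v=\sup_{\mathcal U}Q$. Monotone convergence gives (3.4). The right side of (3.4) is a $\gamma$-contraction in the supremum norm, which gives uniqueness. The same argument applies to $v^n$ and to the mean-field problem. □

The function $v^n(\mu,\xi,\cdot)$ is a supremum of integrals of functions with values in $[0,1/(1-\gamma)]$. This extends it to all finite measures on $\Theta$, and the extension is positively homogeneous. The normalizing constant in (3.3) is the density of the residual given $z$ and $\eta$. Hence

$$\mathbb E\,v^n(\mu',\xi',p')=\int\mathbb E^0\,v^n\big(Mz,\ M(\eta\otimes w+G),\ \Lambda(\eta,G)\,p_z\big)\,\lambda(dz), \tag{3.5}$$

where $\mathbb E^0$ averages over the centered vectors $B$ and $G$.

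**Lemma 3.1.** *For all $n$ and all finite measures $p,\tilde p$,*

$$|v^n(\mu,\xi,p)-v^n(\mu,\tilde\xi,\tilde p)|\le C\|p-\tilde p\|+C\,p(\Theta)\min\{1,|\xi-\tilde\xi|\}.$$

*Proof of Lemma 3.1.* The bound in $p$ follows from the representation as a supremum. Let $\ell_n$ be the Lipschitz constant of $v^n$ in $\xi$, over probability measures $p$.

In (3.5), replacing $\xi$ by $\tilde\xi$ moves both $\eta$ and the second argument by at most $|\xi-\tilde\xi|$. The two shifted Gaussian laws have relative entropy $\frac12\sum\rho\,(d_\theta-\tilde d_\theta)^2/w\le C|\xi-\tilde\xi|^2$. Pinsker's inequality gives $\mathbb E^0|\Lambda_\theta-\tilde\Lambda_\theta|\le C|\xi-\tilde\xi|$. Since $\mathbb E^0\Lambda_\theta=1$, we obtain $\ell_{n+1}\le\gamma(\ell_n+C)$. Thus $\ell_n$ is bounded, as is $v^n$ on probability measures. Homogeneity completes the proof. □

### 3.4 Bounds for Every Prior

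**Theorem 3.2.** *Under Assumption (A), for every prior and every closed menu,*

$$v^{\rm mf}\le\liminf_{N\to\infty}V_N\le\limsup_{N\to\infty}V_N\le v^{\rm fl}.$$

The upper bound uses a likelihood expansion in the manner of Le Cam (1986). The function $Q$ can be discontinuous in $(\mu,h)$, so the two problems are always compared at exactly the same $(\mu,h)$.

*Proof of Theorem 3.2.* Feed the $N$-agent data to a regular policy for the mean-field problem. By Lemma 2.1, each term of (2.4) converges. Lemma 2.2 then gives the lower bound.

For the upper bound, fix an $N$-agent policy and run (2.1) with its realized controls. Put $\xi_t^N=\sqrt N(\mu^N_t-\mu_t)$. By (A1), it vanishes off the support of $\mu_t$. Let $p_t$ be the posterior given the $N$-agent history *and* $z_0,\dots,z_{t-1}$. Write $X_t=(\mu_t,\xi_t^N,p_t)$.

*Step 1: one transition.* Condition on this enlarged history and on $h_t$, and drop the time index. Given $z$, let $\mathbb E^0$ also refer to the $N$-agent step in which outcomes are drawn from $w$. Put

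$$B^N=\sqrt N(\rho^N-\mu^N\otimes h),\quad \eta^N=\xi^N\otimes h+B^N,\quad G^N=\sqrt N(Z^N-\rho^N\otimes w).$$

Then $\eta^N=\sqrt N(\rho^N-\rho)$. The likelihood of the outcomes is $\Lambda^N_\theta=\prod_iW_\theta(y_i|x_i,\rho^N)/w(y_i|x_i)$. As in (3.5), the conditional expectation of $v^n(X_{t+1})$ is

$$\int\mathbb E^0\,v^n\big(Mz,\ M(\eta^N\otimes w+G^N),\ \Lambda^Np_z\big)\,\lambda(dz). \tag{3.6}$$

*Step 2: comparison.* Fix $K$. We claim that the integrands of (3.6) and (3.5), with $\xi=\xi^N$, differ by $o(1)$ uniformly in $\mu,h,w,p_z$ and $|\xi^N|\le K$.

It suffices to consider sequences along which $(\mu,h,w,\xi^N)$ converges, with $w$ extended off the support of $\rho$ in any way that respects (A1). By Lindeberg's theorem, $(B^N,G^N)$ converges in law to the Gaussian vector with the limiting covariance, which may be degenerate. So does $(B,G)$. By Skorokhod's representation, we may assume that both converge almost surely to the same limit.

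For $p_z$-almost every $\theta$, on the support of $\rho$, (A2) gives

$$d^N_\theta:=\sqrt N\big(W_\theta(\rho^N)-w\big)=D_\theta(\rho)\eta^N+O\big(|\eta^N|^2/\sqrt N\big).$$

Moreover,

$$\log\Lambda_\theta^N=\sum_{x,y}\big(N\rho^N(x)w(y|x)+\sqrt N\,G^N(x,y)\big)\log\Big(1+\frac{d^N_\theta(y|x)}{\sqrt N\,w(y|x)}\Big).$$

Expand the logarithm to second order, using $w\ge c$. The term of order $\sqrt N$ vanishes because $\sum_yd^N_\theta(y|x)=0$. The remaining terms show that $\log\Lambda^N_\theta-\log\Lambda_\theta\to0$ almost surely, uniformly in $\theta$.

The variables $\Lambda_\theta$ are uniformly integrable. Indeed, $\mathbb E^0[\Lambda_\theta;\Lambda_\theta>u]$ is the probability of $\{\Lambda_\theta>u\}$ under the shifted law, under which $(\eta,f)$ is uniformly tight. Both likelihoods have mean one, so

$$\mathbb E^0|\Lambda^N_\theta-\Lambda_\theta|=2\,\mathbb E^0(\Lambda_\theta-\Lambda^N_\theta)_+\le 2\,\mathbb E^0\big[\Lambda_\theta\min\{1,|\log\Lambda^N_\theta-\log\Lambda_\theta|\}\big]\to0$$

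uniformly in $\theta$. The second arguments of $v^n$ in (3.5) and (3.6) differ by $o(1)$ almost surely. Lemma 3.1 and uniform integrability now prove the claim.

*Step 3: summation.* By the claim, Theorem 3.1, (A3) and Lemma 2.1, for $t<n$,

$$\mathbb E\big[\hat r_\theta(\rho^N_t)+\gamma v^{n-t-1}(X_{t+1})\big]\le\mathbb E\,v^{n-t}(X_t)+C_t/K+o(1),$$

uniformly over policies. Multiply by $\gamma^t$ and sum over $t$. The $n$-step value is at most $\mathbb E\,v^n(\mu_0,\xi_0^N,p)+C_n/K+o(1)$. The first term converges to $\mathbb E\,v^n(\mu_0,\xi_0,p)$ by Lemma 3.1 and the central limit theorem. Let $N$, then $K$, then $n$ tend to infinity. □

### 3.5 Identification of the Limit

The $N$-agent planner sees approximately $o_t+N^{-1/2}\omega_t$. If $o_t$ takes finitely many values, it can separate the two terms. If $o_t$ varies continuously with $\theta$, part of the fluctuation is indistinguishable from a small change of $\theta$. We now make this precise.

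Let $\mathcal U$ be finite. For a word $\mathbf h=(h_0,\dots,h_{t-1})\in\mathcal U^t$, run (2.1) and (2.3) with these controls. Write $o=o_t$ and $\omega=\omega_t$, and let $\lambda_{\mathbf h}$ be the law of $o$. All words use the same $\theta$ and the same standard Gaussian vectors.

**Definition 3.2.** The prior is *rectifiable* if every $\lambda_{\mathbf h}$ is a sum $\sum_{k\ge0}\lambda_k$, where $\lambda_k$ is absolutely continuous with respect to $k$-dimensional Hausdorff measure on a countable union of $k$-dimensional $C^1$ submanifolds.

In that case, at $\lambda_{\mathbf h}$-almost every $o$ there are a linear space $T(o)$, of some dimension $k$, and a number $\kappa(o)\in(0,\infty)$ such that

$$\varepsilon^{-k}\int F\Big(\frac{o'-o}{\varepsilon}\Big)\lambda_{\mathbf h}(do')\ \longrightarrow\ \kappa(o)\int_{T(o)}F(u)\,du\qquad(\varepsilon\to0) \tag{3.7}$$

for all continuous $F$ with compact support. For a single $\lambda_k$ this is Theorem 2.83 of Ambrosio et al. (2000), and for $k=0$ it is immediate. The $\lambda_k$ are mutually singular, so Besicovitch's differentiation theorem (their Theorem 2.22) extends it to the sum.

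Countable priors are rectifiable, with $T=\{0\}$. So are priors with a density on an open subset of $\mathbb R^d$, when $W$ is real analytic in $(\theta,\rho)$. In that case the Jacobian of $\theta\mapsto o$ has locally constant rank off a null set. The constant rank theorem gives rectifiability, with $T$ the range of the Jacobian. Countable mixtures of rectifiable priors are rectifiable.

Let $\Pi(o)$ be the orthogonal projection onto $T(o)^\perp$, and set

$$\mathcal G(\mathbf h)=\sigma\big(o,\ \Pi(o)\,\omega\big).$$

This $\sigma$-field records the flow and the fluctuation modulo $T(o)$. It does not depend on the choice of affine coordinates. By contraction, the Bellman equation

$$Q^\sharp(\mathbf h,h)=\mathbb E\Big[\hat r_\theta(\mu_t\otimes h)+\gamma\max_{h'\in\mathcal U}Q^\sharp(\mathbf hh,h')\ \Big|\ \mathcal G(\mathbf h)\Big] \tag{3.8}$$

has a unique uniformly bounded solution. Put $v^\sharp=\mathbb E\max_hQ^\sharp(\emptyset,h)$.

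**Theorem 3.3 (Limit of the learning problem).** *Let Assumption (A) hold.*

1. *If the prior is carried by a countable set, then $V_N\to v^{\rm fl}$ for every closed menu, including $\mathcal U=\mathcal H$.*
2. *If the menu is finite and the prior is rectifiable, then $V_N\to v^\sharp$. The $\sigma$-fields $\mathcal G(\mathbf h)$ increase along words, up to null sets, so $v^\sharp$ is the optimal value of a planner with this information.*

The proof relies on two lemmas. The first uses the standard smoothing of multinomial counts by uniform noise (see Carter 2002). The second establishes weak convergence of $\sigma$-fields, in the sense of Coquet et al. (2001).

Fix a word. By (A1), the supports of $\mu_u,\rho_u,z_u$ do not depend on $\theta$, and their positive entries are bounded below. The data arise from a chain of multinomial draws: first the initial states, and then, at each time, the actions in each state and the outcomes at each pair $x$ in these supports.

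Record all but one of the counts of each draw, divided by $N$. This gives affine coordinates in some $\mathbb R^m$, with $O_t^N\in N^{-1}\mathbb Z^m$. The coordinates of a prefix of the word come first. In these coordinates (2.3) is a triangular system with bounded coefficients and uniformly nondegenerate noises. So, given $\theta$, the vector $\omega$ has a centered Gaussian density $\varphi_\theta$ whose covariance has eigenvalues in $[C^{-1},C]$. Here $C$ depends on the word.

**Lemma 3.2.** *Let $U$ be independent and uniform on $[-\frac12,\frac12)^m$. For every prior, the total variation distance between the laws of $(\theta,O^N_t+U/N)$ and $(\theta,o+N^{-1/2}\omega)$ tends to zero.*

*Proof of Lemma 3.2.* Consider lattice points $o+N^{-1/2}e$, with $e$ in a bounded set. Each draw in the chain has a number of trials of order $N$ and cell probabilities bounded below. By Taylor's formula and (A2), its centered counts divided by $\sqrt N$ agree, up to $O(N^{-1/2})$, with the block of $\xi_0$, $B_u$ or $G_u$ that (2.3) associates with $\omega=e$.

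Apply the de Moivre–Laplace local limit theorem to each draw and multiply. This gives

$$N^{m/2}\,\mathbb P_\theta\big(O^N_t=o+N^{-1/2}e\big)-\varphi_\theta(e)\to0,$$

uniformly in $\theta$ and $e$. The first term is the density of $\sqrt N(O_t^N+U/N-o)$ on the cube of side $N^{-1/2}$ around $e$. The densities $\varphi_\theta$ are equicontinuous and uniformly tight. Hence the densities converge in $L^1$, uniformly in $\theta$. □

**Lemma 3.3.** *Let the prior be rectifiable and let $\mathcal G^\varepsilon(\mathbf h)=\sigma(o+\varepsilon\omega)$. For every bounded random variable $X$,*

$$\mathbb E[X\mid\mathcal G^\varepsilon(\mathbf h)]\to\mathbb E[X\mid\mathcal G(\mathbf h)]\quad\text{in }L^1\text{ as }\varepsilon\to0.$$

*Proof of Lemma 3.3.* Write $\lambda=\lambda_{\mathbf h}$. By conditioning first on $(\theta,\omega)$ and approximating in $L^1$, we may take $X=a(\theta)b(\omega)$, with $a$ bounded measurable and $b$ bounded continuous. Put $\psi_{o'}=\mathbb E[a(\theta)\varphi_\theta\mid o=o']$, a function on $\mathbb R^m$. Bayes' formula gives $\mathbb E[X\mid\mathcal G^\varepsilon]=I_\varepsilon(a,b)/I_\varepsilon(1,1)$, where $k=\dim T(o)$ and

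$$I_\varepsilon(a,b)=\varepsilon^{-k}\int(b\,\psi_{o'})\Big(\omega-\frac{o'-o}{\varepsilon}\Big)\lambda(do').$$

Use the norm $\|\psi\|_*=\sup_e(1+|e|)^{m+1}|\psi(e)|$. The functions $\psi_{o'}$ are equicontinuous with uniform Gaussian decay, so they form a bounded separable set in this norm. Apply Besicovitch's theorem to $o'\mapsto\|\psi_{o'}-\psi\|_*$, for $\psi$ in a countable dense subset. Together with (3.7), this shows that for almost every $o$,

$$\sup_{r>0}\frac{\lambda(B(o,r))}{r^k}<\infty,\qquad \Delta(r):=r^{-k}\int_{B(o,r)}\|\psi_{o'}-\psi_o\|_*\,\lambda(do')\to0\quad(r\to0).$$

In particular, $\Delta$ is bounded.

Fix such an $o$ and any $\omega$. Split the integral into dyadic annuli around $o$. Replacing $\psi_{o'}$ by $\psi_o$ changes $I_\varepsilon(a,b)$ by at most

$$C_\omega\sum_{j\ge0}2^{-j(m+1-k)}\Delta(2^j\varepsilon).$$

This tends to zero because $k\le m$. The same dyadic bound controls the tails, so (3.7) applies and gives

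$$I_\varepsilon(a,b)\to\kappa(o)\int_{T(o)}(b\,\psi_o)(\omega-u)\,du .$$

The limit is positive for $a=b=1$.

Given $o$, the pair $(\theta,\omega)$ has law $p(d\theta\mid o)\,\varphi_\theta(\omega)\,d\omega$. Decomposing $\omega$ along $T(o)$ and its complement shows that the ratio of the two limits is $\mathbb E[X\mid o,\Pi(o)\omega]$. The convergence is almost sure and bounded, hence in $L^1$. □

*Proof of Theorem 3.3.* (2) It suffices to treat a finite horizon $n$. Let $v^\varepsilon$ be the value of a planner who observes $o_t+\varepsilon\omega_t$ and earns $\hat r_\theta(\rho_t)$.

Adding $U/N$ to the $N$-agent data does not change the value, since the planner can generate this noise and can remove it by rounding. The sum (2.4) has finitely many terms. Lemmas 2.1 and 3.2 therefore show that each policy has the same value, up to $o(1)$ uniformly over policies, in the $N$-agent problem and in the Gaussian problem with $\varepsilon=N^{-1/2}$. It remains to prove $v^\varepsilon\to v^\sharp$.

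By backward induction, $v^\varepsilon$ is given by (3.8) with $\mathcal G^\varepsilon$ in place of $\mathcal G$. Call the solution $Q^\varepsilon$, and let $X$ be the variable inside the conditional expectation in (3.8). Then

$$\mathbb E|Q^\varepsilon(\mathbf h,h)-Q^\sharp(\mathbf h,h)|\le\gamma\sum_{h'}\mathbb E|Q^\varepsilon(\mathbf hh,h')-Q^\sharp(\mathbf hh,h')|+\mathbb E\big|\mathbb E[X|\mathcal G^\varepsilon(\mathbf h)]-\mathbb E[X|\mathcal G(\mathbf h)]\big|.$$

Both Q functions vanish at the horizon. Lemma 3.3 and backward induction give $v^\varepsilon\to v^\sharp$.

Now let $X$ be bounded and $\mathcal G(\mathbf h)$-measurable. By Lemma 3.3, $\mathbb E[X|\mathcal G^\varepsilon(\mathbf h)]\to X$ in $L^2$. The same then holds for the larger $\sigma$-field $\mathcal G^\varepsilon(\mathbf hh)$. Applying the lemma again gives $X=\mathbb E[X|\mathcal G(\mathbf hh)]$. So the $\sigma$-fields increase.

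(1) For a countable prior and the finite menu $\mathcal U_k$, we have $\mathcal G(\mathbf h)=\sigma(o,\omega)$, which is the information of the fluctuation problem. Restricting the planner to $\mathcal U_k$ and applying part (2) gives $\liminf V_N\ge\mathbb E\,v_k(\mu_0,\xi_0,p)$. The right side increases to $v^{\rm fl}$. Theorem 3.2 supplies the matching upper bound. □

**Remark 3.1 (Minimax regret).** For finite $\Theta$ the result does not require a prior. Let $v_\theta$ be the MFC value of the known model $\theta$, and $V^\pi_N(\theta)$ the $N$-agent value of policy $\pi$ in that model. The vectors $(V_N^\pi(\theta))_\theta$ form a convex set, because policies may randomize. By the minimax theorem,

$$\inf_\pi\max_\theta\big(v_\theta-V^\pi_N(\theta)\big)=\max_p\Big(\sum_\theta p(\theta)v_\theta-V_N(p)\Big)\ \longrightarrow\ \max_p\Big(\sum_\theta p(\theta)v_\theta-v^{\rm fl}(p)\Big).$$

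The limit follows from Theorem 3.3(1), since the functions $V_N(p)$ are uniformly Lipschitz on a compact simplex.

### 3.6 Fluctuation IQ Function vs IQ Function

For $p=\delta_\theta$ the posterior never moves, and (3.4) reduces to (2.2). Thus $Q(\mu,\xi,\delta_\theta,h)=Q_\theta(\mu,h)$: the IQ function is what remains once the model is known. We now determine when the fluctuation can also be ignored during learning.

Call *payoff* a uniformly bounded family of measurable functions $R_t(\theta,h_t,\rho_t)$ that are uniformly Lipschitz in $\rho_t$. A payoff replaces $\hat r_\theta(\rho_t)$ in the objective and leaves the observations unchanged. The proof of Theorem 3.3(2) applies to every payoff. Let $\Gamma_\theta$ be the covariance of $\omega$ given $\theta$.

**Theorem 3.4 (Validity of the mean-field learning problem).** *Let Assumption (A) hold.*

1. *If $D_\theta$ does not depend on $\theta$, then $V_N\to v^{\rm mf}$ for every prior and every closed menu.*
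2. *Let the menu be finite with at least two elements, and let the prior be rectifiable. Then $V_N\to v^{\rm mf}$ for every payoff if and only if, for every word, $\Pi(o)\Gamma_\theta\Pi(o)$ is almost surely a function of $o$.*

The necessity argument follows the idea of Blackwell (1953), that extra information is detected by some decision problem.

*Proof of Theorem 3.4.* (1) Given $z$, the likelihood (3.2) does not depend on $\theta$, so $p'=p_z$. The Q function of the mean-field problem then solves (3.4). By uniqueness $v^{\rm fl}=v^{\rm mf}$, and Theorem 3.2 applies.

(2) Given $\theta$, the vector $\Pi(o)\omega$ is centered Gaussian. The condition therefore says exactly that $\Pi(o)\omega$ and $\theta$ are conditionally independent given $o$. If it holds, then $\mathbb E[f(\theta)|\mathcal G(\mathbf h)]=\mathbb E[f(\theta)|o]$ for all bounded $f$. By backward induction, (3.8) has the same solution with $\sigma(o)$ in place of $\mathcal G(\mathbf h)$. Hence $v^\sharp=v^{\rm mf}$.

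Suppose it fails for a word $\bar{\mathbf h}$ of length $t$. Then there is a Borel set $E\subseteq\Theta$ such that $f(\theta)=\mathbf 1_E(\theta)-\mathbb P(E|o)$ satisfies $\mathbb E[f|\mathcal G(\bar{\mathbf h})]\neq0$ with positive probability. Fix $h^*\in\mathcal U$ and define

$$R_u=-\mathbf 1_{\{h_u\ne\bar h_u\}}\ \ (u<t),\qquad R_t=f(\theta)\mathbf 1_{\{h_t=h^*\}},\qquad R_u=0\ \ (u>t).$$

Deviating from $\bar{\mathbf h}$ yields a nonpositive total, since $|f|\le1$. Following it gives the mean-field planner zero in expectation, since $\mathbb E[f|o]=0$. Thus $v^{\rm mf}=0$. On the other hand, $v^\sharp\ge\gamma^t\,\mathbb E\big(\mathbb E[f|\mathcal G(\bar{\mathbf h})]\big)_+>0$. □

## 4 Example 3.1 Revisited

In Example 3.1, let $\xi$ and $Y=\beta\xi+G$ be the fluctuations of $m_0$ and $m_1$. The likelihood (3.2) is $\exp(\beta\xi Y-\xi^2/8)$, so the choice $\operatorname{sign}(\xi Y)$ is optimal. Hence $v=\frac\gamma2(1+g(\xi))$, which does depend on $\xi$. Theorem 3.3(1) gives

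$$\lim_{N\to\infty}V_N=\frac\gamma2\Big(1+\frac1\pi\arctan\frac12\Big).$$

If the opinion step is repeated $n$ times before the choice, the planner sees a Gaussian autoregression with coefficient $\beta$. As $n\to\infty$, $\gamma^{-n}\lim_NV_N$ tends to $3/4$, the value for a known model, whereas $\gamma^{-n}v^{\rm mf}=1/2$. The mean-field problem can thus miss almost the entire value of information.

To test the hypotheses of Theorem 3.3, return to one opinion step and add a parameter $\alpha\in[-\frac14,\frac14]$, independent of $\beta$. Let $q$ be the fraction of agents playing $+1$ at time $0$. The new opinion $b'$ now has probability $(1+b'(\alpha q+\beta m_0))/2$, and the final choice succeeds with probability $(1+a(\beta+\alpha/2))/2$. Assumption (A) still holds. Write $V_N=\frac\gamma2(1+A_N)$, so that $A_N$ is the optimal value of $\mathbb E[a(\beta+\alpha/2)]$.

**Proposition 4.1.** *In this model:*

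1. *There are a law of $\alpha$ and a menu of two controls for which $V_N$ does not converge.*
2. *If $\alpha$ is uniform and $\mathcal U=\mathcal H$, then $\liminf V_N$ strictly exceeds the supremum of $v^\sharp$ over all finite menus.*

*Proof of Proposition 4.1.* (1) Both controls play $+1$ at time $0$. At time $1$ they play $+1$ and $-1$ respectively. Let $e_j$ be independent fair bits, and put

$$\alpha=\sum_{j\in J}e_j2^{-j},\qquad J=\{j:(2k)^2<j\le(2k+1)^2\text{ for some }k\ge1\}.$$

Then $0\le\alpha/2\le1/32$.

First take $\sqrt N=2^{(2k+1)^2+k}$. Let $\alpha'$ be the part of the sum with $j\le(2k+1)^2$. It is a multiple of $2^k/\sqrt N$, and $\sqrt N(\alpha-\alpha')\to0$. Rounding $m_1$ therefore recovers $\alpha'$ with probability tending to one. Given $\alpha$, the pair $\sqrt N(m_0,m_1-\alpha')$ converges in law to $(\xi,\beta\xi+\sqrt{1-\alpha^2}\,G)$. The sign rule and (3.1) give $A_N\ge0.147-\frac1{32}-o(1)$.

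Next take $\sqrt N=2^{(2k)^2+k}$. Let $\alpha'$ be the part of the sum with $j\le(2k)^2$, and let $U=\sum_{j>(2k)^2}e_j2^{-j}$. Then $U$ is independent of $\alpha'$ and uniform on an interval of length $2^k/\sqrt N$. Also $\sqrt N|\alpha-\alpha'-U|\to0$ uniformly. By Pinsker's inequality, replacing $\alpha$ by $\alpha'+U$ changes the law of the $N$ new opinions by $o(1)$ in total variation.

After this replacement, the opinions depend on the parameters only through $\alpha'+U+\beta m_0$. Given the initial opinions, the laws of this number for the two values of $\beta$ are at distance $O(2^{-k}\sqrt N|m_0|)$, whose expectation tends to zero. So $\mathbb E[a\beta]\to0$ uniformly over policies, and $A_N\le\frac1{32}+o(1)$. The two subsequences are separated.

(2) Fix a finite menu and condition on $\xi$. A control with $q=0$ reveals nothing about $\alpha$ and yields at most $g(\xi)$. A control with $q>0$ reveals $\alpha$. The tangent space is then spanned by the vector $\rho_0(x)b'$ in the $\zeta_0$ block. The only term of (2.3) that involves $\beta$ is a multiple of this vector. So nothing is learned about $\beta$, and the control yields at most $\mathbb E|\alpha|/2=\frac1{16}$. For every finite menu, therefore,

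$$v^\sharp\le\tfrac\gamma2(1+A^*),\qquad A^*=\mathbb E\max\{g(\xi),\tfrac1{16}\}.$$

Now let $\xi^N=\sqrt Nm_0$ and use the following $N$-agent policy.

- If $g(\xi^N)<\frac1{16}$, take $q=1$ and then $a=\operatorname{sign}(m_1)$. This yields $\frac1{16}$ in the limit.
- If $\xi^N\in[1,2]$, where $g>\frac1{16}$, let each agent play $+1$ with probability $\xi^N/(2\sqrt N)$, and then take $a=\operatorname{sign}(m_1)$.
- Otherwise take $q=0$ and $a=\operatorname{sign}(m_0m_1)$. This yields $g(\xi)$.

In the second case $\sqrt Nq-\xi^N/2\to0$ in probability, so $\sqrt Nm_1$ converges in law to $(\beta+\alpha/2)\xi+G$. The limiting yield is $\mathbb E F(\beta+\alpha/2)$, where $F(u)=u(2\Psi(u\xi)-1)$. We have

$$F''(u)=2\xi\,\Psi'(u\xi)\,(2-u^2\xi^2)>0\qquad\text{for }|u|\le\tfrac58,\ \xi\in[1,2].$$

By Jensen's inequality, the yield strictly exceeds $\mathbb EF(\beta)=g(\xi)$. Hence $\liminf A_N>A^*$. □

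## 5 Additional Example

Example 3.1 has a deadline and a discrete prior. With a finite menu, neither is needed for the mean-field limit to fail.

**Model set-up.** There is a single state. In each period a firm chooses low or high supply, $a\in\{\pm1\}$, and earns $1$ with probability $(1+\alpha+\beta\bar a)/2$, where $\bar a$ is the mean supply. Otherwise it earns $0$. The menu consists of the status quo $h^\circ$, in which firms randomize evenly, and the expansion $h^+$, in which all choose $+1$.

The parameters $\alpha$ and $\beta$ are independent, with densities on $[-\frac14,\frac14]$, and

$$\mathbb P(\beta>0)>0,\qquad(1-\gamma)\,\mathbb E\beta+\gamma\,\mathbb E\beta_+<0. \tag{5.1}$$

Thus expansion may be beneficial, but a trial is too costly. For instance, take $\gamma=0.6$ and $\beta$ uniform on $[-\frac14,\frac18]$.

**The mean-field planner.** Let $\tau$ be the first time $h^+$ is played. Until then the data depend only on $\alpha$, so $\tau$ is independent of $\beta$. The gain over keeping the status quo forever is at most

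$$\tfrac12\,\mathbb E[\gamma^\tau]\Big(\mathbb E\beta+\frac{\gamma}{1-\gamma}\,\mathbb E\beta_+\Big)\le0 .$$

It is therefore optimal never to expand and never to learn $\beta$, as in the incomplete learning of Rothschild (1974).

**The $N$-agent planner.** The model is analytic, so Theorem 3.3(2) applies. Under $h^\circ$, the fluctuations $\bar\eta_u$ of the mean supply are independent standard normal variables. The fluctuations of the mean of $2r-1$ are

$$Y_u=\beta\bar\eta_u+\sqrt{1-\alpha^2}\,\bar G_u,$$

with independent standard normal $\bar G_u$. The tangent direction adds one constant to all $Y_u$ and leaves the $\bar\eta_u$ unchanged.

Let $\mathcal G_t$ be the $\sigma$-field of the word that repeats $h^\circ$ for $t$ periods. The least-squares slope of $Y$ on $\bar\eta$, fitted with an intercept, is $\mathcal G_t$-measurable and converges to $\beta$. Consequently $\mathbb E[\beta|\mathcal G_t]\to\beta$ in $L^1$. Keep the status quo for $t$ periods, and then expand forever if $\mathbb E[\beta|\mathcal G_t]>0$. For large $t$, this policy shows that

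$$\lim_{N\to\infty}V_N-v^{\rm mf}\ \ge\ \frac{\gamma^t}{2(1-\gamma)}\,\mathbb E\big(\mathbb E[\beta|\mathcal G_t]\big)_+\ >\ 0 .$$

The gap is strict for every such prior satisfying (5.1). The randomization in a relaxed control, which averages out in the mean-field system, remains a source of exploration in arbitrarily large finite populations.

## References

- Ambrosio, L., Fusco, N., Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.
- Bayraktar, E., Kara, A. D. (2024). Learning with linear function approximations in mean-field control. arXiv:2408.00991.
- Bayraktar, E., Kara, A. D. (2026). Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639.
- Bertsekas, D. P., Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
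- Carmona, R., Laurière, M. (2026). Mean field reinforcement learning: Theory and algorithms for mean field control. arXiv:2607.01525.
- Carmona, R., Laurière, M., Tan, Z. (2023). Model-free mean-field reinforcement learning: Mean-field MDP and mean-field Q-learning. *Ann. Appl. Probab.* 33.
- Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30.
- Coquet, F., Mémin, J., Słomiński, L. (2001). On weak convergence of filtrations. *Séminaire de Probabilités XXXV*.
- Della Maestra, L., Hoffmann, M. (2023). The LAN property for McKean–Vlasov models in a mean-field regime. *Stochastic Process. Appl.* 155.
- Gabaix, X., Koijen, R. S. J. (2024). Granular instrumental variables. *J. Polit. Econ.* 132.
- Gast, N., Gaujal, B. (2011). A mean field approach for optimization in discrete time. *Discrete Event Dyn. Syst.* 21.
- Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76.
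- Gu, H., Guo, X., Wei, X., Xu, R. (2021). Mean-field controls with Q-learning for cooperative MARL: Convergence and complexity analysis. *SIAM J. Math. Data Sci.* 3.
- Gu, H., Guo, X., Wei, X., Xu, R. (2023). Dynamic programming principles for mean-field controls with learning. *Oper. Res.* 71. arXiv:1911.07314.
- Jordan, J. S. (1977). The continuity of optimal dynamic decision rules. *Econometrica* 45.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Motte, M., Pham, H. (2023). Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electron. J. Probab.* 28.
- Pásztor, B., Krause, A., Bogunovic, I. (2023). Efficient model-based multi-agent mean-field reinforcement learning. *Trans. Mach. Learn. Res.*
- Pham, H., Wei, X. (2016). Discrete time McKean–Vlasov control problem: A dynamic programming approach. *Appl. Math. Optim.* 74.
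- Rieder, U. (1975). Bayesian dynamic programming. *Adv. Appl. Probab.* 7.
- Rothschild, M. (1974). A two-armed bandit theory of market pricing. *J. Econ. Theory* 9.
- Wu, Y., Verdú, S. (2011). MMSE dimension. *IEEE Trans. Inform. Theory* 57.
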